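# Fast proximal dynamics in large network games with random ideal opinions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how quickly proximal best-response dynamics approach a network equilibrium when each agent has a convex, possibly piecewise-affine, cost centered at an independent random ideal opinion. We first take a fixed row-stochastic network, states of any fixed dimension, and arbitrary convex constraints inside a common bounded set. The costs are uniformly coercive and locally Lipschitz, and the ideal opinions have densities bounded below on a sufficiently large ball. We bound the expected error of every agent by a quantity that depends on the network only through the number of distinct agents visited by a random walk. On connected undirected graphs with equal neighbor weights and self-weights bounded away from one, accuracy ε is then reached in time polylogarithmic in 1/ε, for every number of agents N ≥ C log(1/ε). Adversarial ideal opinions can instead require order N² steps. For scalar states, we prove a sharp bound on the distance between trajectories that holds for every deterministic sequence of row-stochastic matrices and needs no persistent equilibrium.**

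## I. INTRODUCTION

*Motivation:* In a proximal network game, each agent trades a private convex cost against the squared distance from a weighted average of its neighbors' states. Grammatico [1] proved convergence of the best-response dynamics under conditions on the weights, and proposed them as a model of opinion formation. In a large population, such a theorem is informative only if convergence takes a reasonable time. The experiments in [1, §VIII-A], which use random piecewise-affine costs, indicate that this time hardly depends on the network size. Worst-case theory cannot explain this, since piecewise-affine costs can require order $N^2$ steps (Example 1).

A second question left open in [1, §IV] is what the dynamics do when the graph changes and the successive games share no equilibrium. We approach both questions by drawing the agents' ideal opinions independently, once and for all.

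*Literature overview:* Row-stochastic weights have been treated in [2], [3]. In particular, [3, Theorem 1] gives asymptotic convergence on strongly connected graphs with self loops, without a rate. The results for arbitrarily switching graphs in [1], [3], [4] assume a persistent equilibrium, and [3] also modifies the dynamics using Perron eigenvectors. Constrained consensus [5] assumes a point common to all constraint sets. For quadratic costs the dynamics are linear, and convergence times follow from spectral and random-walk estimates [6].

Random costs have been used to prove decay of correlations in decision networks [7], for finite action sets and bounded degrees, under weak interactions or special weight distributions. Our viewpoint is also related to smoothed analysis [8] and to the effect of quenched disorder on lattice systems [9].

If each agent were fully stubborn with a fixed probability, our problem would be that of a random walk among independent traps [10]. Here, however, it may be that no agent's best response is a contraction. Whether an agent damps an error depends on its input, and through the network that input depends on all the ideal opinions, including its own. To our knowledge, no size-independent convergence time was known in this setting.

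*Paper contribution:* We show that this feedback is exponentially unlikely to keep many agents on flat parts of their costs at once. No assumption of weak coupling is involved.

- For time-invariant networks, we bound the distance to equilibrium for non-smooth coercive convex costs and convex constraints in any fixed dimension, provided that the ideal opinions are sufficiently dispersed (§III).
- For scalar states, we bound the distance between trajectories under arbitrary deterministic switching by a product of single-agent constants. The bound is attained on every network (§IV).
- We derive size-independent times for four classes of large networks. They are polylogarithmic in the accuracy for three of them (§V).
- For scalar states, we show that the influence of stubborn or malicious agents decays exponentially with graph distance (§VIII).

Both main theorems rest on one packing inequality (§VI) and are proved in §VII.

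*Notation and basic definitions:* $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, and $\iota_{\mathcal S}$ is the indicator function of $\mathcal S$, with values $0$ and $\infty$. For convex $f$, $\partial f$ is the subdifferential and $\mathrm{prox}_f(z):=\operatorname{argmin}_y f(y)+\frac12\|y-z\|^2$. This mapping is nonexpansive, and $x=\mathrm{prox}_f(z)$ if and only if $z-x\in\partial f(x)$. A random vector has *density at least $\beta$* on a set if its law dominates $\beta$ times Lebesgue measure there.

## II. MULTI-AGENT NETWORK GAMES WITH RANDOM IDEAL OPINIONS

There are $N$ agents with states in a compact convex set $\mathcal X\subset\mathbb R^n$ of diameter $D>0$. We translate so that $0\in\mathcal X$. The dynamics are those of [1, (39)]:

$$x^i(k+1)=\mathrm{prox}_{f^i}\big(z^i(k)\big),\qquad z^i(k):=\sum_{j=1}^N a_{i,j}(k)\,x^j(k).\tag{1}$$

*Standing Assumption 1: Row-stochastic communication.* The matrices $P(k)=[a_{i,j}(k)]$ are deterministic and row stochastic. □

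*Standing Assumption 2: Convex costs, independent ideal opinions.* For all $i$,

$$f^i(y)=h^i(y-\hat x^i)+\iota_{\mathcal X^i}(y),$$

where $h^i:\mathbb R^n\to\mathbb R$ is convex and $\mathcal X^i\subseteq\mathcal X$ is nonempty, closed and convex. The vectors $\hat x^1,\dots,\hat x^N\in\mathbb R^n$ are independent, and $\mathbb E$ denotes expectation over them. □

If $P(k)\equiv P$, a *network equilibrium* is a fixed point of (1). One exists by Brouwer's theorem [1, Proposition 1].

*Definition 1: Spread.* The spread of agent $i$ at time $k$ is

$$\Gamma^i(k):=\max\|x^i(k)-y^i(k)\|,$$

where the maximum is over all pairs of solutions of (1) that start in $\mathcal X^N$ and have the same ideal opinions. □

Best responses are jointly continuous in the input and the ideal opinion, so $\Gamma^i(k)$ is a continuous function of the ideal opinions. An equilibrium $\bar{\boldsymbol x}$ is a constant solution. Hence $\|x^i(k)-\bar x^i\|\le\Gamma^i(k)$ for every equilibrium and every initial condition, even one that depends on the ideal opinions.

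*Definition 2: Backward walk.* Given $i$ and $k$, let $W_0=i$, and let $W_{m+1}=l$ with probability $a_{W_m,l}(k-1-m)$, for $0\le m<k$. This Markov chain is independent of the ideal opinions, and $\mathbf E_{i,k}$ denotes its expectation. For $\sigma\in(0,1)$, set

$$\mathcal V:=\{W_0,\dots,W_{k-1}\},\qquad \rho_\sigma(k):=\max_i\mathbf E_{i,k}\big[(1-\sigma)^{|\mathcal V|}\big].\qquad\square$$

Thus $\rho_\sigma(k)$ is small once the walk is likely to meet many distinct agents. This can happen long before the walk mixes.

*Example 1: Slow convergence for adversarial ideal opinions.* Take a ring with $N\ge4$ even, $a_{i,i}=1/2$ and $a_{i,i\pm1}=1/4$. Let $\mathcal X^i=[0,1]$ and $h^i=|\cdot|/8$, with $\hat x^i=1$ for even $i$ and $\hat x^i=0$ for odd $i$. For $0<\varepsilon\le1/4$,

$$x^i(k)=\tfrac12+\tfrac18(-1)^i+\varepsilon\cos^{2k}(\pi/N)\cos(2\pi i/N)$$

solves (1). The difference $d$ of two equilibria satisfies $\|d\|\le\|Pd\|$, so it is a constant vector. The distance to the equilibrium set is therefore $\varepsilon\sqrt{N/2}\cos^{2k}(\pi/N)$, and halving it takes order $N^2$ steps.

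Letting $\varepsilon\to0$ also shows that the estimate [1, (9)] cannot hold for the distance. The argument given there bounds the squared fixed-point residual. □

## III. TIME-INVARIANT MULTI-AGENT DYNAMICS

*Assumption 1: Coercive costs, dispersed ideal opinions.* There exist $R\ge2D$, $L\ge\theta>0$ and $\beta>0$ such that, for all $i$:

1. $h^i(y)\ge h^i(y')+4\theta R$ whenever $\|y\|\ge R$ and $\|y'\|\le2D$;
2. all subgradients of $h^i$ at points of $5R\,\mathbb B$ have norm at most $L$;
3. $\hat x^i$ has density at least $\beta$ on $5R\,\mathbb B$. □

Every finite family of coercive convex functions satisfies the first two conditions for suitable constants. The third holds, for example, when arbitrary points of $\mathcal X$ are perturbed by isotropic Gaussian noise of a fixed positive variance. The costs may have dead zones, and the constraint sets need not intersect.

*Theorem 1: Error bound for time-invariant dynamics.* Let Assumption 1 hold and let $P(k)\equiv P$. There exist $\sigma\in(0,1)$ and $c,C>0$, depending only on $n,D,R,L,\theta,\beta$, such that, for all $i$, $k\ge0$ and integers $T\ge1$,

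$$\mathbb E\big[\Gamma^i(k)^2\big]\le C\Big(e^{-ck/T^2}+\sqrt{\rho_\sigma(T)}\Big).\tag{2}$$

□

The constants do not involve $N$ or $P$. We assume neither double stochasticity, connectivity, nor self loops.

## IV. TIME-VARYING MULTI-AGENT DYNAMICS

In this section, $n=1$ and $\mathcal X=[0,D]$. The results apply coordinatewise to separable costs with box constraints. Assumption 1 is not needed.

Let $b^i(\omega,z)$ be the best response of agent $i$ to the input $z$ when $\hat x^i=\omega$. Its upper right slope is

$$\lambda^i(\omega,z):=\limsup_{\varepsilon\downarrow0}\frac{b^i(\omega,z+\varepsilon)-b^i(\omega,z)}{\varepsilon}\in[0,1].$$

*Definition 3: Damping constant.* The damping constant of agent $i$ is

$$\sigma^i:=1-\sup_\psi\,\mathbb E\big[\lambda^i(\hat x^i,\psi(\hat x^i))\big],$$

where $\psi$ ranges over the 1-Lipschitz functions $\mathbb R\to[0,D]$. □

This constant concerns one agent only. The function $\psi$ represents the feedback through which the agent's ideal opinion affects its own input.

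*Theorem 2: Sharp bound for time-varying scalar dynamics.* Let $n=1$. For all $i$ and $k$,

$$\mathbb E\big[\Gamma^i(k)\big]\le D\;\mathbf E_{i,k}\Big[\prod_{j\in\mathcal V}(1-\sigma^j)\Big].\tag{3}$$

In particular, $\mathbb E[\Gamma^i(k)]\le D\rho_\sigma(k)$ if $\sigma^j\ge\sigma$ for all $j$. □

Once the right-hand side is small, all trajectories are close to one common trajectory, whether or not a persistent equilibrium exists. Since the theorem can be applied from any starting time, the current state is then approximately determined by the costs and the recent graphs.

*Proposition 1: Positive damping.* Let $h^i$ be minimized at $0$, and let $\hat x^i$ have density at least $\beta>0$ on $[-\zeta,D+\zeta]$, where $\zeta\ge0$. Set $g:=\mathrm{Id}-\mathrm{prox}_{h^i}$.

(a) We have $\sigma^i\ge\frac\beta2\big(g(\zeta)-g(-\zeta)\big)$. This bound is positive unless $h^i$ is constant on $[-\zeta,\zeta]$.

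(b) If $h^i(y)\ge h^i(0)+\theta|y|$ for all $y$, then $\sigma^i\ge\beta\min\{\theta/2,D\}$, even for $\zeta=0$. □

*Proof:* In one dimension, $b^i(\omega,z)$ is the projection of $z-g(z-\omega)$ onto $\mathcal X^i$. Hence $1-\lambda^i(\omega,z)\ge g_+(z-\omega)$, where $g_+\ge0$ is the lower right derivative of $g$. Fix $\psi$ and put $u(\omega):=\psi(\omega)-\omega$. This function is 2-Lipschitz, with $u(-\zeta)\ge\zeta$ and $u(D+\zeta)\le-\zeta$. By the change-of-variables formula for Lipschitz functions,

$$2\int_{-\zeta}^{D+\zeta}g_+(u(\omega))\,d\omega\ge\int_{-\zeta}^{\zeta}g_+(u)\,du=g(\zeta)-g(-\zeta).$$

Since $g(-\zeta)\le0\le g(\zeta)$, the right-hand side vanishes only if both $\pm\zeta$ minimize $h^i$. This proves (a).

For (b), $u$ vanishes at some $\omega^*\in[0,D]$. If $|\omega-\omega^*|<\theta/2$, then $|u(\omega)|<\theta$, and so $g_+(u(\omega))=1$. ■

*Remark 1: Equality in (3).* Let $\mathcal X^i=[0,D]$ and $h^i(y)=2D\max\{0,y\}$. Let $\hat x^i=0$ with probability $\sigma$, and $\hat x^i=D$ otherwise. On $[0,D]$, the best response is $0$ in the first case and the identity in the second. Thus $\sigma^i=\sigma$, and (3) is an equality for every sequence of matrices and every $k$. □

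## V. CONVERGENCE TIMES ON CLASSES OF NETWORKS

*Definition 4: Escaping network.* Let $r,\tau$ be positive integers. The network is $(r,\tau)$-*escaping* if the backward walk leaves any given set of at most $r$ agents within $\tau$ steps with probability at least $1/2$, from any agent and at any time with at least $\tau$ steps remaining. □

*Lemma 1: Range of the walk.* If the network is $(r,\tau)$-escaping and $k\ge2r\tau$, then $\rho_\sigma(k)\le2e^{-\sigma r}$. □

*Proof:* Let $Y_m:=|\{W_0,\dots,W_{m\tau}\}|-1$. While $Y_m<r$, it increases in the next block with conditional probability at least $1/2$. Hence the expectation of $(1-\sigma)^{Y_m}\mathbf 1_{\{Y_m<r\}}$ is at most $(1-\sigma/2)^m$. Since $|\mathcal V|\ge Y_{2r}$, we obtain $\rho_\sigma(k)\le(1-\sigma)^r+(1-\sigma/2)^{2r}$. ■

*Proposition 2: Escape times.* Let $a\in(0,1)$. The network is $(r,\tau)$-escaping in each of the following cases.

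(i) Every $P(k)$ has diagonal entries at most $1/2$ and other entries at most $1/(4r)$, and $\tau=3$.

(ii) Every $P(k)$ is doubly stochastic, with entries at least $a$ on the diagonal and on the arcs of a weakly connected spanning graph, $N\ge8r$, and $\tau=\lceil64r^2/a^2\rceil$.

(iii) The graph is fixed, connected and undirected, with arbitrary degrees $d_j$. The weights are $a_{j,j}\le1-a$ and $a_{j,l}=(1-a_{j,j})/d_j$ for neighbors $l$. Moreover, $N>r$ and $\tau=\lceil4r^3/a\rceil$.

(iv) Every $P(k)$ has entries at least $a$ on the diagonal and on the arcs of a strongly connected spanning graph, $N>r$, and $\tau=r\lceil a^{-r}\rceil$. □

These estimates use standard methods; compare [11], [12]. A proof is included in §VII.

*Corollary 1: Size-independent convergence times.* Suppose either that (A) the hypotheses of Theorem 1 hold, or that (B) $n=1$ and $\sigma^j\ge\sigma>0$ for all $j$. There is a constant $C_1$, independent of $N$ and of the matrices, with the following property. Let $\varepsilon\in(0,1/2]$ and $r:=\lceil C_1\ln(1/\varepsilon)\rceil$. If the network is $(r,\tau)$-escaping, then $\max_i\mathbb E[\Gamma^i(k)]\le\varepsilon$ for

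$$k\ge4r^3\tau^2\ \text{ in case (A)},\qquad k\ge2r\tau\ \text{ in case (B)}.\qquad\square$$

*Proof:* In case (A), take $T=2r\tau$ in (2). By Lemma 1, the right-hand side is at most $C(e^{-cr}+\sqrt2e^{-\sigma r/2})$. In case (B), (3) gives $2De^{-\sigma r}$. ■

For fixed $a$, the resulting times have the following orders.

| Class in Proposition 2 | (A): any fixed dimension, fixed graph | (B): scalar states |
|---|---|---|
| (i) small weights | $r^3$ | $r$ |
| (ii) doubly stochastic | $r^7$ | $r^3$ |
| (iii) undirected | $r^9$ | $r^4$ |
| (iv) strongly connected | $r^5a^{-2r}$ | $r^2a^{-r}$ |

Replacing $\varepsilon$ by $\varepsilon/N$ gives $\mathbb E[\max_i\Gamma^i(k)]\le\varepsilon$. For instance, make the ideal opinions in Example 1 uniform on $[0,1]$. By Proposition 1(b), the time for all agents to reach a fixed small accuracy drops from order $N^2$ to $O(\log^3N)$.

*Remark 2: Optimality.* On the infinite line, the walk of Example 1 satisfies $\ln\rho_\sigma(k)\sim-c_\sigma k^{1/3}$ for some $c_\sigma>0$ [10]. By Remark 1, applied to long rings, the order $r^3$ for class (ii) in case (B) is optimal. We do not claim that the orders in case (A) are optimal. Remark 1 also gives $\mathbb E[\Gamma^i(k)]\ge D(1-\sigma)^N$ for all $k$, so a condition of the form $N\ge C\ln(1/\varepsilon)$ cannot be dropped in case (B). □

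## VI. A COMBINATORIAL PERSPECTIVE TO MULTI-AGENT NETWORK GAMES

### A. Packing results

The first lemma is a weighted form of the longest-path labeling behind the Erdős–Szekeres and Mirsky theorems [13], [14]; see [15] for a weighted Erdős–Szekeres theorem. This idea is classical. Our contribution is its application to the dependence of network states on the ideal opinions.

*Lemma 2: Packing inequality.* For $j=1,\dots,m$, let $\mathcal G_j$ be a finite acyclic digraph with vertex weights $\pi_j\ge0$, in which every directed path has total weight at most $q_j$. Let $\mathcal C$ be a set of $m$-tuples of vertices such that any two distinct tuples are joined by an arc in some coordinate. Then

$$\sum_{\xi\in\mathcal C}\prod_j\pi_j(\xi_j)\le\prod_jq_j.\qquad\square$$

*Proof:* Let $H_j(v)$ be the largest weight of a path ending at $v$, and assign to $v$ the interval $(H_j(v)-\pi_j(v),H_j(v)]\subseteq(0,q_j]$. An arc $v\to v'$ gives $H_j(v')-\pi_j(v')\ge H_j(v)$, so its endpoints have disjoint intervals. The product boxes assigned to the tuples in $\mathcal C$ are therefore disjoint. Comparing volumes proves the claim. ■

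*Lemma 3: Product bound under nonexpansive feedback.* Let $\omega_1,\dots,\omega_m$ be independent real random variables. Let $\lambda_j:\mathbb R\times[0,D]\to[0,1]$ be Borel functions with $\mathbb E[\lambda_j(\omega_j,\psi(\omega_j))]\le q_j$ for all 1-Lipschitz $\psi:\mathbb R\to[0,D]$. If $\Psi:\mathbb R^m\to[0,D]^m$ is nonexpansive in the maximum norm, then

$$\mathbb E\Big[\prod_j\lambda_j(\omega_j,\Psi_j(\omega))\Big]\le\prod_jq_j.\tag{4}$$

□

*Proof:* Let $\mu_j$ be the law of $\omega_j$, and suppose first that these laws have finite support. The vertices of $\mathcal G_j$ are the possible values $(t,z)$ of $(\omega_j,\Psi_j(\omega))$, with weights $\mu_j(\{t\})\lambda_j(t,z)$. Draw an arc $(t,z)\to(t',z')$ if $t<t'$ and $|z'-z|\le t'-t$. A directed path lies on the graph of a 1-Lipschitz function into $[0,D]$, so its weight is at most $q_j$. Two distinct outcomes are joined by an arc in any coordinate that maximizes $|\omega_j-\omega'_j|$. Lemma 2 gives (4).

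Next, let the laws be arbitrary and the $\lambda_j$ upper semicontinuous. Choose continuous $\lambda_j^M\downarrow\lambda_j$ with values in $[0,1]$. Choose finitely supported $\mu_j^M\to\mu_j$ weakly, so close to $\mu_j$ that the left-hand side of (4) for $(\lambda^M,\mu^M)$ is at least that for $(\lambda^M,\mu)$ minus $1/M$. By the first case, it suffices to show that

$$\limsup_M\ \sup_\psi\int\lambda_j^M(t,\psi(t))\,d\mu_j^M(t)\le q_j.$$

Take nearly optimal $\psi^M$ along a subsequence attaining the upper limit. By Arzelà–Ascoli, we may assume that $\psi^M\to\psi$ locally uniformly. For each fixed $M_0$, monotonicity and weak convergence bound the upper limit by $\int\lambda_j^{M_0}(t,\psi(t))\,d\mu_j(t)$. Now let $M_0\to\infty$.

Finally, let the $\lambda_j$ be Borel. By Lusin's theorem, $\lambda_j$ has a continuous restriction to a compact set that contains $(\omega_j,\Psi_j(\omega))$ with probability at least $1-\varepsilon$. Setting $\lambda_j$ to zero outside this set gives a smaller, upper semicontinuous function. The left-hand side of (4) changes by at most $m\varepsilon$, and $\varepsilon$ is arbitrary. ■

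### B. Application to multi-agent networks

In this subsection, Assumption 1 holds and $P(k)\equiv P$. Set

$$\kappa:=\Big(\frac{\theta}{5(L+R)}\Big)^2\le\frac1{25},\qquad\delta:=\kappa^2.$$

*Definition 5: Flat pair.* For a cost $f$ and an input $z$, let $x=\mathrm{prox}_f(z)$ and

$$B_{f,z}(d):=f(x+d)-f(x)-\langle z-x,d\rangle\in[0,\infty].$$

For $w\ne0$, the pair $(f,z)$ is *$w$-flat* if $B_{f,z}(d)\le\delta\|w\|^2$ for some $d$ with $\|d-w\|\le\delta\|w\|$. □

We first show that one agent cannot stay flat while its ideal opinion sweeps a long segment. Fix $w=tv$ with $\|v\|=1$ and $0<t\le D$. Put $K:=\lceil8R/(\kappa t)\rceil$ and $s:=8R/K$, so that $\kappa t/2\le s\le\kappa t$. A *grid* is a set

$$\{-4R+o+ms:\ m=0,\dots,K-1\},\qquad o\in[0,s).$$

Fix an agent $i$, a grid, and a vector $p$ with $\|p\|\le D$. Let $f_\omega$ be the agent's cost when $\hat x^i=p-\omega v$. A *flat state* is a pair $(\omega,z)$, with $\omega$ in the grid and $z\in\mathcal X$, such that $(f_\omega,z)$ is $w$-flat. Draw an arc $(\omega,z)\to(\omega',z')$ between flat states if

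$$\omega<\omega'\quad\text{and}\quad\|z'-z\|\le\|\mathrm{prox}_{f_{\omega'}}(z')-\mathrm{prox}_{f_\omega}(z)\|.\tag{5}$$

*Lemma 4: Paths of flat states.* Every directed path of flat states has at most $(1-\kappa)K$ vertices. □

*Proof:* For each state, write $x=\mathrm{prox}_{f_\omega}(z)$ and $y=x-p+\omega v$. Fix a decomposition

$$G:=z-x=g+\nu,\qquad g\in\partial h^i(y),\quad\nu\in\partial\iota_{\mathcal X^i}(x),$$

and set $\varphi:=\langle g,v\rangle$. Since $\|y\|\le5R$, we have $\|g\|\le L$ and $\|\nu\|\le D+L$.

Consider an arc. Primes refer to its head, and $\Delta$ denotes the increment along it. By monotonicity of subdifferentials,

$$\chi:=\langle\Delta g,\Delta y\rangle+\langle\Delta\nu,\Delta x\rangle\ge0.$$

Condition (5) says that $\frac12\|\Delta G\|^2+\langle\Delta G,\Delta x\rangle\le0$. As $\Delta y=\Delta x+\Delta\omega\,v$, this is

$$\tfrac12\|\Delta G\|^2+\chi\le\Delta\omega\,\Delta\varphi.\tag{6}$$

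Thus $\varphi$ is nondecreasing along a path, and its total increase is at most $2L$. By (6) and Cauchy–Schwarz, any family of arcs of the path satisfies

$$\sum\|\Delta G\|\le2\Big(L\sum\Delta\omega\Big)^{1/2}.\tag{7}$$

Let $d$ witness flatness at the tail of an arc. Two subgradient inequalities give

$$h^i(y+d)\ge h^i(y')+\langle g',d-\Delta y\rangle\ge h^i(y)+\langle g',d\rangle-\langle\Delta g,\Delta y\rangle.$$

The same computation applies to $\iota_{\mathcal X^i}$, with $x,\nu$ in place of $y,g$. Adding the two yields $B_{f_\omega,z}(d)\ge\langle\Delta G,d\rangle-\chi$. By flatness and (6),

$$\langle\Delta G,v\rangle\le\frac{\Delta\omega}{t}\Delta\varphi+\delta t+\delta\|\Delta G\|.\tag{8}$$

Now suppose that a path misses fewer than $\kappa K$ grid points. We bound the total increase $J$ of $\langle G,v\rangle$ along it from both sides.

The arcs with $\Delta\omega\ge2s$ have $\sum\Delta\omega\le2\kappa Ks=16\kappa R$, so by (7) they contribute at most $8\sqrt{\kappa LR}$. There are at most $K\le16R/(\kappa t)$ arcs with $\Delta\omega=s$. Applying (8) and (7) to these gives

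$$J\le8\sqrt{\kappa LR}+2\kappa L+16\kappa R+6\kappa^2\sqrt{LR}.\tag{9}$$

Since $s+8\kappa R\le2R$, the path starts at some $\omega\le-2R$ and ends at some $\omega\ge2R$. At both endpoints $\|y\|\ge R$ and $\|x-p\|\le2D$, so

$$\omega\varphi\ge h^i(y)-h^i(x-p)\ge4\theta R.$$

Hence $\varphi\le-\theta$ at the start and $\varphi\ge\theta$ at the end. At any flat state we have $x+d\in\mathcal X^i$ and $-\delta t^2\le\langle\nu,d\rangle\le0$. Therefore $|\langle\nu,v\rangle|\le\delta t+\delta(D+L)\le\delta(L+R)$, and

$$J\ge2\theta-2\kappa^2(L+R).\tag{10}$$

Together, (9) and (10) give

$$2\theta\le(L+R)\big(4\sqrt\kappa+16\kappa+5\kappa^2\big)\le8\sqrt\kappa\,(L+R)=\tfrac85\theta,$$

a contradiction. ■

To have a unique reference equilibrium, fix $\gamma\in(0,1)$ and replace $P$ by $\gamma P$ in (1). These *discounted dynamics* are a contraction on $\mathcal X^N$ in the norm $\max_j\|x^j\|$. Their fixed point $\bar{\boldsymbol x}$ and the inputs $\bar z^j:=\gamma\sum_la_{j,l}\bar x^l\in\mathcal X$ depend continuously on the ideal opinions. Call agent $j$ *$w$-flat* if $(f^j,\bar z^j)$ is $w$-flat. This is a closed condition on the ideal opinions.

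*Lemma 5: Simultaneous flatness is exponentially unlikely.* There exists $\sigma\in(0,1)$, depending only on $n,D,R,L,\theta,\beta$, such that, for every set $\mathcal S$ of agents and every $w$ with $0<\|w\|\le D$,

$$\mathbb P(\text{all agents in }\mathcal S\text{ are }w\text{-flat})\le(1-\sigma)^{|\mathcal S|}.\qquad\square$$

*Proof:* The cylinder $\{p-\omega v:\ p\perp v,\ \|p\|\le D,\ |\omega|\le4R\}$ lies in $5R\,\mathbb B$. Let $\beta'\in(0,1]$ be $\beta$ times its volume, which does not depend on $v$. We can sample the ideal opinions by marking each $j\in\mathcal S$ independently with probability $\beta'$. For a marked agent, $\hat x^j$ is uniform on the cylinder, and we generate it from independent uniform choices of $p$, of the grid offset, and of a grid point $\omega_j$.

Condition on everything except the grid points of the marked set $\mathcal S'$. There remain $K^{|\mathcal S'|}$ equally likely outcomes. Take two distinct outcomes in which all marked agents are flat. We claim that (5) joins the two states of some marked agent.

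If the two fixed points coincide, any agent whose grid point differs will do. Otherwise, let $j$ maximize $\|\Delta\bar x^j\|$ over all $N$ agents. Then

$$\|\Delta\bar z^j\|\le\gamma\|\Delta\bar x^j\|<\|\Delta\bar x^j\|.$$

Proximal mappings are nonexpansive, so the cost of agent $j$ differs between the outcomes. Thus $j$ is marked, its grid point differs, and (5) holds in one direction.

Apply Lemma 2 to the finitely many states that occur, with all weights equal to $1/K$. By Lemma 4, the conditional probability that all marked agents are flat is at most $(1-\kappa)^{|\mathcal S'|}$. Averaging over the marks proves the lemma with $\sigma:=\beta'\kappa$. ■

## VII. MAIN PROOFS

*Proof of Theorem 1:* Take $\sigma$ from Lemma 5 and write $\rho:=\rho_\sigma(T)$. Fix $\gamma\in(0,1)$. For a solution of the discounted dynamics starting in $\mathcal X^N$, put $e^j(k):=x^j(k)-\bar x^j$ and $B^j:=B_{f^j,\bar z^j}$.

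*Step 1: Dissipation along the walk.* Let $d=e^j(k+1)$ and $\bar e=\sum_la_{j,l}e^l(k)$. The vector $\bar z^j-\bar x^j+\gamma\bar e-d$ is a subgradient of $f^j$ at $\bar x^j+d$. Hence $0\le B^j(d)\le\langle\gamma\bar e-d,d\rangle$. In particular $\langle\bar e,d\rangle\ge0$, so $B^j(d)\le\langle\bar e-d,d\rangle$. Equivalently,

$$\|d\|^2+2B^j(d)+\sum_la_{j,l}\|e^l(k)-d\|^2\le\sum_la_{j,l}\|e^l(k)\|^2.$$

For $k\ge T$, run the walk from $i$ for $T$ steps and set $M_m:=e^{W_m}(k-m)$. Summing the last inequality along the walk gives

$$\|e^i(k)\|^2+\mathbf E_{i,T}[Q]\le\mathbf E_{i,T}\big[\|e^{W_T}(k-T)\|^2\big],\tag{11}$$

where

$$Q:=\sum_{m=0}^{T-1}\Big(\|M_{m+1}-M_m\|^2+2B^{W_m}(M_m)\Big).$$

*Step 2: Lower bound on the dissipation.* Choose a deterministic finite set $\mathcal N\subset D\mathbb B\setminus\{0\}$ such that every $u$ with $D\sqrt\rho\le\|u\|\le D$ satisfies $\|u-w\|\le\frac\delta2\|w\|$ for some $w\in\mathcal N$. It suffices to rescale a net of one dyadic shell at most $1+\log_2(1/\sqrt\rho)$ times. We can therefore arrange $|\mathcal N|\le C_0/\sqrt\rho$, with $C_0$ depending only on $n$ and $\delta$.

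Call the walk *bad* if, for some $w\in\mathcal N$, all of $W_0,\dots,W_{T-1}$ are $w$-flat. This event does not depend on the initial condition. The walk is independent of the ideal opinions, so Lemma 5 gives

$$\mathbb E\,\mathbf E_{i,T}[\mathbf 1_{\rm bad}]\le|\mathcal N|\rho\le C_0\sqrt\rho.\tag{12}$$

Suppose that the walk is not bad and that $\|M_0\|\ge D\sqrt\rho$. Pick $w\in\mathcal N$ with $\|M_0-w\|\le\frac\delta2\|w\|$, and pick $m<T$ such that $W_m$ is not $w$-flat.

If $\|M_m-w\|\le\delta\|w\|$, then $B^{W_m}(M_m)>\delta\|w\|^2$. Otherwise $\|M_m-M_0\|>\frac\delta2\|w\|$, and Cauchy–Schwarz gives $Q\ge\delta^2\|w\|^2/(4T)$. Since $\|w\|\ge\|M_0\|/2$, both cases give $Q\ge\eta\|M_0\|^2$, where $\eta:=\delta^2/(16T)$. As $Q\ge0$ and $\|M_0\|\le D$, we always have

$$Q\ge\eta\big(\|M_0\|^2-D^2\rho-D^2\mathbf 1_{\rm bad}\big).\tag{13}$$

*Step 3: Recursion.* Let $F(k):=\max_i\mathbb E[\max_{\boldsymbol x(0)}\|e^i(k)\|^2]\le D^2$. Insert (13) into (11), maximize over initial conditions, and take expectations. By (12),

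$$(1+\eta)F(k)\le F(k-T)+\eta D^2(1+C_0)\sqrt\rho.$$

Iterating, for all $k\ge0$,

$$\frac{F(k)}{D^2}\le(1+\eta)^{-\lfloor k/T\rfloor}+(1+C_0)\sqrt\rho\le2e^{-\delta^2k/(32T^2)}+(1+C_0)\sqrt\rho.$$

This bound does not depend on $\gamma$. Discounted and undiscounted solutions with the same initial condition differ at time $k$ by at most $k(1-\gamma)D$ for each agent. Thus

$$\big(\mathbb E[\Gamma^i(k)^2]\big)^{1/2}\le2F(k)^{1/2}+2k(1-\gamma)D.$$

Letting $\gamma\uparrow1$ proves (2). ■

*Proof of Theorem 2:* We first show that

$$|b^j(\omega,z)-b^j(\omega',z')|\le\max\{|\omega-\omega'|,|z-z'|\}.\tag{14}$$

Call the two responses $x,x'$, and suppose that $x-x'$ exceeds the right-hand side. Then $x>x'$ and $x-\omega>x'-\omega'$. Monotonicity of $\partial h^j$ and $\partial\iota_{\mathcal X^j}$ gives $z-x\ge z'-x'$, a contradiction. By symmetry, (14) follows.

For $u\in[0,D]$, let $\boldsymbol x_u$ be the solution in which all agents start at $u$, and let $z_u^j$ be its inputs. The dynamics preserve order, so every solution lies between $\boldsymbol x_0$ and $\boldsymbol x_D$. Each function $u\mapsto x_u^j(m)$ is nondecreasing and 1-Lipschitz. Writing $\partial_u^+$ for the upper right derivative, we have

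$$\Gamma^i(k)=\int_0^D\partial_u^+x_u^i(k)\,du$$

and, for $u<D$,

$$\partial_u^+x_u^j(m+1)\le\lambda^j\big(\hat x^j,z_u^j(m)\big)\sum_la_{j,l}(m)\,\partial_u^+x_u^l(m).$$

Iteration gives

$$\partial_u^+x_u^i(k)\le\mathbf E_{i,k}\Big[\prod_{m=0}^{k-1}\lambda^{W_m}\big(\hat x^{W_m},z_u^{W_m}(k-1-m)\big)\Big].\tag{15}$$

Fix $u$ and a realization of the walk. All factors lie in $[0,1]$, so we may keep just one for each $j\in\mathcal V$, say the one at time $k_j$. Condition on the ideal opinions outside $\mathcal V$. By (14) and induction on time, the mapping

$$(\hat x^j)_{j\in\mathcal V}\mapsto\big(z_u^j(k_j)\big)_{j\in\mathcal V}$$

is nonexpansive in the maximum norm. Lemma 3 bounds the expectation of the product in (15) by $\prod_{j\in\mathcal V}(1-\sigma^j)$. Averaging over the walk and integrating over $u$ proves (3). ■

*Proof of Proposition 2:* Let $|\mathcal S|\le r$.

(i) Each step stays in $\mathcal S$ with probability at most $3/4$, and $(3/4)^3<1/2$.

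(ii) We use Nash's argument for heat kernel decay. Let $\mu_m$ be the law of the walk after $m$ steps, and let $\Phi_m:=\sum_j\mu_m(j)^2$. Double stochasticity and the variance identity for each column give

$$\Phi_m-\Phi_{m+1}\ge a^2\sum_{\{j,l\}}\big(\mu_m(j)-\mu_m(l)\big)^2,$$

where the sum is over the edges of the current connected graph.

Suppose that $\Phi_m>1/(4r)\ge2/N$, and let $M:=\max_j\mu_m(j)\ge\Phi_m$. Fewer than $2/M\le N$ agents have mass above $M/2$. Hence a path of at most $2/M$ edges joins a maximizer to an agent of mass at most $M/2$. By Cauchy–Schwarz, $\Phi_m-\Phi_{m+1}\ge a^2\Phi_m^3/8$, and so $\Phi_{m+1}^{-2}\ge\Phi_m^{-2}+a^2/4$. It follows that $\Phi_\tau\le1/(4r)$. Then $\mu_\tau(\mathcal S)\le\sqrt{r\Phi_\tau}\le1/2$.

(iii) Ignore the self loops at first. The expected number of visits to $j\in\mathcal S$ before exit is at most $d_j$ times the effective resistance between $j$ and the complement of $\mathcal S$ [16, Ch. 9]. This resistance is at most $r$. If $d_j\ge2r$, it is also at most $2/d_j$, because at least half the edges at $j$ leave $\mathcal S$. Each agent is thus visited at most $2r^2$ times in expectation. Restoring the self loops, the expected exit time is at most $2r^3/a$, and Markov's inequality applies.

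(iv) The set of agents occupied at step $m$ with probability at least $a^m$ grows at each step until it contains everyone. After $r$ steps it contains an agent outside $\mathcal S$. The probability of staying in $\mathcal S$ for $\lceil a^{-r}\rceil$ blocks of $r$ steps is therefore at most $1/e$. ■

## VIII. APPLICATIONS

### A. Opinion dynamics in social networks

The experiments in [1, §VIII-A] use two topics, polyhedral constraints, and the costs

$$h^i(y)=\max\{0,\theta_2^i\|y\|_1-\theta_3^i\},\qquad\theta_2^i\in[\tfrac12,1],\quad\theta_3^i\in[0,\tfrac12].$$

These costs satisfy the first two conditions of Assumption 1 with common constants. Suppose that the ideal opinions are perturbed by independent isotropic Gaussian noise of any fixed positive variance. Take any connected undirected graph, scale-free and small-world graphs included, weighted as in Proposition 2(iii). By Corollary 1, the time to reach a fixed expected accuracy is bounded as $N\to\infty$ for each agent, and is polylogarithmic in $N$ for the worst agent.

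This proves the size insensitivity reported in [1] for a nearby model. It does not cover the experiment literally, because there the ideal opinions take four values and the graphs are directed. The constants can also be very large when the noise is small.

### B. Influence of stubborn or malicious agents

Under linear averaging on a fixed strongly connected graph, a single fully stubborn agent determines everyone's limiting opinion. Random ideal opinions confine such influence.

*Corollary 2: Exponential decay of influence.* Let $n=1$. Suppose that the agents in a set $\mathcal U$ choose arbitrary states in $[0,D]$ at every step, possibly knowing all the ideal opinions. Suppose that the others follow (1) and have $\sigma^j\ge\sigma>0$. Let $\ell\ge1$ be the distance from $i$ to $\mathcal U$ in the graph that has an arc $j\to l$ whenever $a_{j,l}(k)>0$ for some $k$. Then the expected diameter of the set of possible values of $x^i(k)$, over all initial conditions and all behaviors of $\mathcal U$, is at most

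$$D\big((1-\sigma)^\ell+\rho_\sigma(k)\big).\qquad\square$$

*Proof:* Give each agent in $\mathcal U$ self-weight one and the cost $\iota_{[0,D]}$. By order preservation, every behavior in the statement lies between the solutions $\boldsymbol x_0$ and $\boldsymbol x_D$ of this modified system. Its backward walk is the original walk stopped at $\mathcal U$. A walk that reaches $\mathcal U$ has first visited at least $\ell$ other agents, and a walk that does not is unchanged. Now apply (3). ■

## IX. CONCLUSION AND OUTLOOK

With independent, sufficiently dispersed ideal opinions, the error of proximal dynamics is controlled by how many distinct agents a random walk meets. We have proved this for coercive convex costs and convex constraints in any fixed dimension on time-invariant networks. For scalar or separable games, we have proved it in sharp form under arbitrary deterministic switching.

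Non-separable costs on time-varying networks remain open. Inequality (14) can fail for $n\ge2$, and Lemma 5 uses a fixed equilibrium. It is also open whether (2) can be improved to the form (3), and whether similar bounds hold under coupling constraints.
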